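# Dynamic Appointment Scheduling with Many Agents: A Hazard Rate Dichotomy for Independent Bounded Durations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study customers who must be notified a lead time before they arrive. They are served in a fixed order by any number of agents, and each job needs a bounded number of agents at once. Durations are independent integers bounded by a constant, and the objective is the expected cost of waiting, idle time, and overtime. We determine which distributions allow an efficient policy to compete with the best adaptive one. If every duration has an increasing hazard rate, a randomized polynomial-time policy is optimal up to a factor $1+\varepsilon$ and an additive $\varepsilon$ per unit of agent time, with cost rates scaled to at most one. This holds for all lead times and horizons. The additive term disappears when lead times are positive, waiting and idle rates are bounded below, and no duration is nearly deterministic. Conversely, take any one distribution whose hazard rate is not increasing. If it may be used together with unit durations, no such scheme exists unless NP = RP, even with at most two agents per job.**

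## I. Introduction

A hospital that calls its patients early fills its waiting room, and one that calls them late leaves its staff idle. The conflict eases if calls can respond to the progress of the day, although each patient needs time to arrive. Cheng, Chandrasekher, and Walrand [4] formulated this problem for one agent. They showed that static appointments give a convex problem. For dynamic appointments they proposed warning times, which tie each call to an earlier job, and found that convexity is lost. They also identified the single agent as an essential restriction of their formulation.

A surgery needs several agents, such as a room and a surgeon, who may then move on to different jobs. Delays therefore spread through a network. The state includes the progress of every agent and every appointment already announced. Decisions also affect observations, since a job that starts later reveals its duration later. We ask when a near-optimal policy can nevertheless be computed.

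### A. Our Contribution

We assume a fixed service order, independent durations in $\{1,\dots,B\}$, and at most $\Delta$ agents per job, where $B$ and $\Delta$ are constants. The benchmark is the best of all nonanticipative policies. There are two cases.

1) **Increasing hazard rates.** There is a polynomial-time approximation scheme, with the additive error specified in (1) below (Theorem 1). The number of agents, the horizon, and the lead times are unrestricted. The guarantee is purely multiplicative on nondegenerate instances (Corollary III.6). Guarantee (1) also extends to continuous durations in $[1,B]$ (Corollary III.7).

2) **Every other distribution.** Together with unit durations, any single distribution outside this class rules out such a scheme unless NP = RP, already for $\Delta=2$ (Theorem 2).

Two facts give the positive result. With increasing hazard rates, the randomness can be represented so that information does not depend on decisions and cost is submodular. In addition, a near-optimal policy can forget all its observations at intervals of constant length.

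### B. Related Work

For static appointments with one agent, Begen and Queyranne [2] proved discrete convexity and gave a polynomial algorithm. Zhang and Xie [15] applied gradient methods to several operating rooms, without a global guarantee. For dynamic appointments, [4] proves that warning times are at least as good as static appointments when lead times are short, durations are independent, and overtime is free. Mahes, Mandjes, Boon, and Taylor [10] use dynamic programming for one agent who schedules the next customer at each arrival.

Delaying activities in stochastic project networks was studied by Buss and Rosenblatt [3]. The closest structural precedent for our work is Hermans and Leus [7], who exploit monotone optimal policies for exponential durations without lead times. Their exact algorithm has an exponential state space. In lost-sales inventory, where demand is exogenous from the outset, Zipkin [16] established lattice structure, and Goldberg et al. [6] showed that observations can be ignored when lead times are long. We know of no earlier approximation scheme for adaptive notification with interacting agents.

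We borrow several standard tools: coupling through hazard rates [9], sampled scenario trees [13], shifted grids [8], and multiscale affine approximation [5].

### C. Paper Organization

Section II defines the problem and proves submodularity. Section III presents and analyzes the algorithm. Section IV proves hardness.

## II. Dynamic Appointment Scheduling with Many Agents

Time is integer and the day opens at time 0. Each agent $a$ serves a nonempty list of jobs from $\{1,\dots,n\}$ in increasing order, ending with job $j(a)$. Each job is on at least one and at most $\Delta$ lists. Write $i\to j$ if $i$ immediately precedes $j$ on some list, and $i\preceq j$ if a path of zero or more such arcs leads from $i$ to $j$.

The durations $X_j\in\{1,\dots,B\}$ are independent, with given rational probabilities. Customer $j$ arrives at the appointment time $R_j\ge0$. The start and end times are
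$$S_j=\max\Big(R_j,\max_{i\to j}Y_i\Big),\qquad Y_j=S_j+X_j .$$
Agent $a$ is on duty from the opening until $Y_{j(a)}$, a period of length $Z_a$. The cost is
$$\sum_j\alpha_j(S_j-R_j)+\sum_a\Big[\beta_a\Big(Z_a-\sum_{j\text{ on list }a}X_j\Big)+\gamma_a(Z_a-d_a)^+\Big].$$
All rates $\alpha_j,\beta_a,\gamma_a$ are scaled to lie in $[0,1]$.

Customer $j$ has an integer lead time $T_j\ge0$. In a *policy*, the event $\{R_j\le t\}$ is determined by a private random seed and the completions observed up to time $t-T_j$. Static schedules and the warning times of [4] are special cases.

Let $C(\pi)$ be the expected cost of policy $\pi$, and let $N(\pi)=\mathbb E\sum_aZ_a\ge n$. An *approximation scheme* gives, for each fixed $\varepsilon>0$, a randomized policy $\hat\pi$ that uses polynomial total computing time and satisfies
$$C(\hat\pi)\le(1+\varepsilon)C(\pi)+\varepsilon N(\pi)\quad\text{for every policy }\pi.\tag{1}$$
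We count a draw from a finite rational distribution as a polynomial-time operation.

The hazard rate of job $j$ is $h_j(x)=\Pr(X_j=x+1\mid X_j>x)$, taken to be 1 when $\Pr(X_j>x)=0$. A duration is *IFR* if its hazard rate is nondecreasing. Constant durations and log-concave distributions are IFR.

### A. Properties

We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum.

**Lemma II.1.** *If a policy gives appointments $R$ and $\bar R\ge0$ is a fixed integer vector, then $R\wedge\bar R$ is also a policy, and no job starts later under it.*

*Proof.* For fixed durations, start times are monotone in appointments. At each time, the new scheduler therefore knows at least as much about every duration as the old one. It can reconstruct the old run. □

Take $\bar R_j=B(j-1)$. All predecessors of $j$ then finish by $\bar R_j$, so no waiting time increases. It thus suffices to prove (1) for policies that finish within $Bn$ slots.

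We next change the representation of the randomness. Let the *noise* $U_{j,t}$, $t\in\mathbb Z$, be independent and uniform on $(0,1)$. Let job $j$, if started at $s$, end at
$$f_j(s)=\min\{t>s:\ U_{j,t}\le h_j(t-1-s)\}.$$
Write $\Phi(R)$ for the solution $S$ of
$$S_j=\max\Big(R_j,\max_{i\to j}f_i(S_i)\Big).\tag{2}$$
Call $R$ *adapted* if $\{R_j\le t\}$ is determined by a seed and all the noise up to time $t-T_j$. This information does not depend on any decision.

**Lemma II.2.** *Policies and adapted vectors produce the same joint laws of appointments, start times, and durations. For adapted $R$, given the seed and the noise up to time $t$, the jobs with $S_j\ge t$ have independent durations with their original laws.*

*Proof.* In both models, given the past, running jobs end in the next slot independently, each with its current hazard rate. A policy can therefore be run on the system (2).

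Conversely, a scheduler can manufacture the noise. For a running job of age $x$, it draws the next variable uniformly from $(0,h_j(x))$ if the job ends, and from $(h_j(x),1)$ otherwise. It draws all other variables uniformly from $(0,1)$. The result is independent uniform noise consistent with (2). Nothing observed or drawn by time $t$ involves the duration of a job with $S_j\ge t$, which gives the last claim. □

In particular, $X_j$ is independent of $S_j$. The expected cost is therefore $\mathbb E\,c(R,\Phi(R))$, where
$$c(R,S)=\sum_j\alpha_j(S_j-R_j)+\sum_ag_a(S_{j(a)}),$$
$$g_a(s)=\beta_a\Big(s-\sum_{i\text{ on list }a,\ i\ne j(a)}\mathbb EX_i\Big)+\gamma_a\mathbb E(s+X_{j(a)}-d_a)^+ .$$
Each $g_a$ is nondecreasing and 2-Lipschitz. Hence $c$ is nondecreasing and $\Lambda$-Lipschitz in each $S_j$, with $\Lambda=1+2\Delta$.

Recall that $\psi$ is *submodular* if $\psi(x\vee y)+\psi(x\wedge y)\le\psi(x)+\psi(y)$.

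**Lemma II.3.** *For IFR durations, every $f_j$ is nondecreasing. For any nondecreasing maps in (2), $\Phi$ is monotone, $\Phi(R\vee R')=\Phi(R)\vee\Phi(R')$, and $R\mapsto c(R,\Phi(R))$ is submodular.*

*Proof.* Let $s\le s'$ and $t=f_j(s')$. Then $U_{j,t}\le h_j(t-1-s')\le h_j(t-1-s)$, so $f_j(s)\le t$.

Nondecreasing maps commute with maxima, so induction on $j$ gives the identity for $\Phi$. It implies monotonicity, and hence $\Phi(R\wedge R')\le\Phi(R)\wedge\Phi(R')$. Submodularity follows because $c$ is a sum of functions of one variable and is nondecreasing in $S$. □

## III. Scheduling with Increasing Hazard Rates

All durations in this section are IFR. Adapted vectors are closed under $\vee$ and $\wedge$, so Lemma II.3 makes the dynamic problem a submodular minimization. It has exponentially many variables. We reduce their number by cutting the day into blocks.

### A. The Block Algorithm

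Fix integers $1/\theta\ge2$ and $k\ge1$. Draw $D$ uniformly from $\{2,4,\dots,2^k\}$ and set
$$L=D/\theta,\qquad M=L+6D,\qquad H=2(L+Bn).$$
Draw $o$ uniformly from $\{0,\dots,L-1\}$. Reset the clock so that the day opens at time $o$, shifting the functions $g_a$ accordingly. *Block* $b$ is the interval $[bM,(b+1)M)$.

**Plans.** A *plan* is an integer vector $p\in[o,H]^n$ with $p_i\le p_j$ whenever $i\to j$. It assigns job $j$ to block $b_j=\lfloor p_j/(L+D)\rfloor$. Inserting a pause of $5D$ slots per block gives the target time $\hat p_j=p_j+5Db_j$. The pair $(p,R)$ is *feasible* if
$$\max(o,\ b_jM,\ \hat p_j-3D)\le R_j\le\hat p_j+D\quad\text{for all }j.\tag{3}$$
The last slot of block $b_j$ is at least $\hat p_j+5D$, so $R_j$ lies in that block. Both bounds in (3) are nondecreasing in $p_j$, so feasible pairs form a lattice.

A *block policy* consists of a fixed plan and feasible appointments such that $\{R_j\le t\}$ depends only on the noise at times in $(b_jM,t-T_j]$.

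**Surrogate cost.** Let $\tilde f_j(s)$ be the minimum of $f_j(s)$ and the last slot of the block containing $s$. Let $\tilde S=\tilde\Phi(R)$ solve (2) with these nondecreasing maps. By induction, $\tilde S_j$ lies in block $b_j$ and depends only on the appointments and noise of that block.

For a duration vector $x$, let $P_{ij}(x)$ be the largest total duration of a path from $i$ to $j$, not counting $j$. The waiting time of $j$ under the static schedule $p$ is
$$W_j(p,x)=\max_{i\preceq j}\big(p_i+P_{ij}(x)\big)-p_j .$$
Define
$$\Pi(p)=\Lambda\sum_j\mathbb E\big(W_j(p,X)-D\big)^+,\qquad\Psi(p,R)=c(R,\tilde\Phi(R))+\Pi(p).$$
The term $\Pi$ will pay for delays that outlast a pause. Each $(W_j-D)^+$ is a maximum of nondecreasing functions of one coordinate, minus $p_j$, so it is submodular. By Lemma II.3, $\Psi$ is submodular for every realization of the noise.

**The staged problem.** Consider an auxiliary problem in which all blocks are played simultaneously, in stages $\tau=0,\dots,M-1$. Stage $\tau\ge1$ begins by revealing $\omega_\tau=(U_{j,bM+\tau})_{j,b}$.

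Encode $(p,R)$ by the bits $\mathbf 1[p_j>t]$ and $\mathbf 1[R_j>t]$. The bits of $p$ are chosen at stage 0, and $\mathbf 1[R_j>t]$ is chosen at stage $((t\bmod M)-T_j)^+$. Each choice must extend to a feasible pair. The objective is $\mathbb E\Psi$. Every block policy is a strategy for this problem.

**The algorithm** is as follows.

1) Replace the expectation in $\Pi$ by a sample average.
2) To play a stage, draw a fresh tree of noise for the remaining stages, with $r$ independent children per node. Give each node its own copy of the bits for its stage. Minimize the average of $\Psi$ over the leaves, subject to earlier choices and feasibility along every path. Keep the bits at the root.
3) Play stage 0 once, before the opening. Then continue with a separate copy of the staged problem for each block. Feed copy $b$ the actual noise of block $b$, generated as in Lemma II.2, and independent simulated noise for the other blocks. Use its appointments for the jobs with $b_j=b$.

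The resulting appointments are adapted, so they define a policy $\hat\pi$.

### B. Convergence to the Best Block Policy

Throughout this subsection, $D$ and $o$ are fixed.

**Lemma III.1.** *If $p$ is fixed, $R$ is adapted, and $(p,R)$ is feasible, then the expected cost of $R$ is at most $\mathbb E\Psi(p,R)$.*

*Proof.* Let $S=\Phi(R)$, let $X$ be the realized durations, and write $W_j=W_j(p,X)$. Trace back from $j$ along arcs on which each job starts exactly when its predecessor ends, until reaching a job $i$ with $S_i=R_i$. By (3),
$$S_j\le R_i+P_{ij}(X)\le\hat p_j+D+W_j-5D(b_j-b_i).$$
If $b_i<b_j$, this gives $S_j\le R_j+W_j-D\le\tilde S_j+W_j-D$.

If $b_i=b_j$, all jobs on the path belong to one block. Let $e$ be its last slot. Induction along the path gives $\tilde S_j\ge\min(S_j,e)$, and the display gives $S_j-e\le W_j-4D$.

In both cases $S_j\le\tilde S_j+(W_j-D)^+$. Now use the monotonicity and Lipschitz bound for $c$. By Lemma II.2, $X$ has its original law. □

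**Lemma III.2.** *With suitable sample sizes, the algorithm has expected cost at most $\mathbb E\Psi+3\theta n$ for every block policy. Its running time is a function of $(\theta,k,B,\Delta)$ times a fixed polynomial in the input size.*

*Proof.* Given $p$, the quantity $c(R,\tilde\Phi(R))$ is a sum of one term per block. Step 3 preserves the expectation of each term. By Lemma III.1, it suffices to bound the loss in the staged problem.

There are at most $(H+1)^n$ plans, and $0\le W_j\le Bn$. By Hoeffding's inequality, polynomially many samples make the expected maximum error in $\Pi$ at most $\theta$. Step 1 then loses at most $2\theta$.

Changing the noise of job $i$ can affect $\tilde S_j$ only if $i\preceq j$ and both jobs are in one block. If they are also joined by a path of at least $M$ arcs, then $\tilde S_j$ is always the last slot of the block. So at most $M\Delta^M$ start times change, and $\Psi$ changes by at most $\lambda=\Lambda M^2\Delta^M$.

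Let $V_\tau$ be the optimal conditional expected objective after the choices of stage $\tau$. Then $V_{M-1}=\Psi$ and $V_{\tau-1}=\mathbb E_{\omega_\tau}\min V_\tau$, where the minimum is over the choices of stage $\tau$. Minima and expectations preserve the bound $\lambda$. For fixed earlier choices and noise, the bounded differences inequality [11] therefore shows that $G=\min V_\tau$ satisfies
$$\mathbb Ee^{u(G-\mathbb EG)}\le e^{u^2n\lambda^2/8}\quad\text{for all real }u.$$
There are at most $((H+1)M)^n$ possible earlier choices. Replacing $\mathbb EG$ by an average of $r$ samples thus has expected maximum error, over these choices, at most
$$\zeta=\lambda n\sqrt{\log(2(H+1)M)/r}.$$
By backward induction, the tree estimates $V_\tau$ with expected maximum error at most $M\zeta$. Each stage loses at most $2M\zeta$. Taking $r=\lceil4M^4\lambda^2\theta^{-2}\log(2(H+1)M)\rceil$ makes the total loss in step 2 at most $\theta n$.

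Since $(\log n)^M\le M!\,n$, each tree has $O(n)$ nodes, with a constant depending only on $(\theta,k,B,\Delta)$. Feasibility is expressed by fixed bits and implications between pairs of bits. A submodular function can be minimized under such constraints in polynomial time [12]. There are $O(H+M)$ minimizations in total. □

### C. Near-Optimality of Block Policies

Fix a policy $\pi$ that finishes within $Bn$ slots, and write $N=N(\pi)$. Run it once from time $o$, on independent noise $U^*$. Call this the *reference run*, and let $s_j$ be its start times. In this subsection $Z_a$ refers to the reference run. We use the plan
$$p_j=s_j+\lfloor\theta s_j\rfloor,\qquad\text{for which }b_j=\lfloor s_j/L\rfloor .$$
We first show that fresh durations can keep up with this plan.

**Lemma III.3.** *Let $X$ be independent of the reference run. For every $D$ and $o$, we have $\sum_j\mathbb E\,W_j(p,X)^2\le\kappa N$, where $\kappa=O(B^4/\theta^6)$.*

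*Proof.* For $s_j\ge t$, define $Q_{t,j}(x)=\max\{P_{ij}(x):i\preceq j,\ s_i\ge t\}$. Let $X^*$ be the reference durations.

Suppose that $W_j(p,X)>w$ for an integer $w\ge0$, and let $i$ attain the maximum in $W_j$. Put $t=s_i$, $\ell=s_j-s_i\ge1$, and $y=\theta\ell+w$. Since $p_j-p_i>(1+\theta)\ell-1$,
$$Q_{t,j}(X^*)\le\ell\quad\text{and}\quad Q_{t,j}(X)\ge\ell+y.\tag{4}$$

Now fix $t,\ell,j$ and condition on the seed and reference noise up to time $t$. The function $Q_{t,j}$ is then fixed. By Lemma II.2, the relevant coordinates of $X^*$ and $X$ are independent draws from one product measure.

Talagrand's inequality [14] states that for a product measure and a nonempty set $A$,
$$\Pr(A)\Pr\big(d(X,A)\ge u\big)\le e^{-u^2/4},\qquad d(x,A)=\sup_{v\ge0,\ \|v\|_2=1}\ \min_{x'\in A}\sum_{i:x_i\ne x_i'}v_i .$$
Take $A=\{Q_{t,j}\le\ell\}$. If $Q=Q_{t,j}(x)\ge\ell+y$, choose $v$ proportional to $x$ on a longest path and zero elsewhere. The durations on this path have squared norm at most $BQ$, and those shared with any $x'\in A$ sum to at most $\ell$. Hence
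$$d(x,A)^2\ge\frac{(Q-\ell)^2}{BQ}\ge\frac{y^2}{B(\ell+y)}\ge\frac{\theta y}{2B}.$$
So (4) has conditional probability at most $e^{-\theta y/(8B)}$.

This probability is zero unless $j$ is among the first $\ell+1$ jobs not started before $t$ on some list. Agent $a$ has such jobs for at most $Z_a$ values of $t\ge o$. Summing over $t,\ell,j$ gives
$$\sum_j\Pr(W_j>w)\le Ne^{-\theta w/(8B)}\sum_{\ell\ge1}(\ell+1)e^{-\theta^2\ell/(8B)}.$$
Multiply by $2w+1$ and sum over $w$. □

For each $b\ge0$, define *branch $b$* as the run of $\pi$, with the reference seed, on the noise that equals $U^*_{j,t}$ for $t\le bL$ and $U_{j,t+6Db}$ for $t>bL$. Denote its appointments and start times by $R^b$ and $S^b$. Given the seed and the reference noise up to $bL$, branch $b$ and the reference run are independent and identically distributed. A job with $b_j=b$ has $S^b_j\ge bL$.

Expectations from now on include $D$ and $o$. Measured from the opening, the reference run has a law that depends on neither. Averaging over $o$ and over the powers of two, respectively, gives
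$$\mathbb E[b_{j(a)}\mid D]\le\mathbb EZ_a/L,\qquad\mathbb E\big[D\,\mathbf 1[Z_a>D]\big]\le2\,\mathbb EZ_a/k.\tag{5}$$

The next lemma shows that, whatever the policy, branches stay close to the reference run at most scales.

**Lemma III.4.** *Call $j$ displaced if $|S_j^{b_j}-s_j|>D$. The expected number of displaced jobs is at most $210N/(\theta\sqrt k)$.*

*Proof.* We count on one list, with $m$ jobs and duty time $Z\ge m$, and then sum over agents.

*Scales with $L>m$.* If $j$ is displaced, then either $s_j-o>D$, or $b_j\le1$ and $S_j^{b_j}-o>D$. Given $D$, the expected count is at most $3m\Pr(Z>D)$. Since $m<D/\theta$, these scales contribute at most $6\,\mathbb EZ/(\theta k)$ by (5).

*Scales with $L\le m$.* Let $\nu(t)$ and $\nu^b(t)$ count the jobs on the list started before $t$ in the reference run and in branch $b$. Both sets of jobs are prefixes of the list. A displaced job with $b_j=b$ belongs to exactly one of them for at least $D$ times in $(bL,bL+2L]$. The count is therefore at most
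$$\frac1D\sum_{b=0}^{b_{j(a)}}\sum_{u=1}^{2L}\big|\nu(bL+u)-\nu^b(bL+u)\big|.$$
Apply $|x|\le L/\sqrt k+x^2\sqrt k/L$. By (5), the expected number of values of $b$ is at most $2\,\mathbb EZ/L$. The first term thus contributes at most $4\,\mathbb EZ/(\theta\sqrt k)$.

For the second term, extend the sum to all $b\ge0$ and put
$$\delta_u(t)=\nu(t+u)-2\nu(t)+\nu(t-u),\qquad A_u=\mathbb E\sum_{t\in\mathbb Z}\delta_u(t)^2 .$$
The predictor $2\nu(bL)-\nu(bL-u)$ is known at time $bL$. Conditional independence therefore gives, for fixed $D$ and $o$,
$$\mathbb E\big(\nu(bL+u)-\nu^b(bL+u)\big)^2\le2\,\mathbb E\,\delta_u(bL)^2 .$$
After averaging over $o$, the second term contributes at most $2\sqrt k\,\theta^{-1}L^{-3}\sum_{u\le2L}A_u$. The scales double, so $\sum_{L\ge u/2}L^{-3}\le10u^{-3}$. Averaging over $D$ bounds the contribution by
$$\frac{20}{\theta\sqrt k}\sum_{u\ge1}u^{-3}A_u .$$

The increments of $\nu$ lie in $\{0,1\}$, and their squares sum to $m$. The sequence $\delta_u$ is obtained from them by a Fourier multiplier of modulus $|e^{\mathrm iu\xi}-1|^2/z$, where $z=|e^{\mathrm i\xi}-1|$. For $0<z\le2$,
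$$\sum_{u\ge1}\frac{|e^{\mathrm iu\xi}-1|^4}{u^3z^2}\le z^2\sum_{u\le2/z}u+\frac{16}{z^2}\sum_{u>2/z}u^{-3}\le4+6 .$$
Parseval's identity gives $\sum_uu^{-3}A_u\le10m\le10\,\mathbb EZ$. Adding the three contributions proves the lemma. □

We now build a block policy that follows branch $b$ during block $b$.

**Lemma III.5.** *There is a block policy, depending on $D$, $o$, and the reference run, such that*
$$\mathbb E\Psi\le(1+2\theta)C(\pi)+\big(24\theta+\kappa'k^{-1/4}\big)N,$$
*where $\kappa'$ is polynomial in $B$, $\Delta$, and $1/\theta$.*

*Proof.* For the jobs of block $b$, subtract $6Db$ from all actual times. The block then begins at $bL$, and the actual noise after $bL$ is that of branch $b$. The target $\hat p_j$ becomes $q_j=p_j-bD$, which lies in $[s_j,s_j+D)$. In this clock, set
$$R_j=\min\big(q_j+D,\ \max(R_j^b,\ bL,\ q_j-3D)\big).$$
Given the reference noise and seed, this is a block policy.

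Let $\Phi_b$ be the map (2) for the jobs of block $b$ alone, under the shifted actual noise. Put $\bar S=\Phi_b(R)$. In the actual clock, $\tilde S_j\le\bar S_j+6Db$.

Let $W_j^+$ and $W_j^-$ be the waiting times under $\Phi_b$ for the static appointments $q+D$ and $q-3D$. Given the reference run, each is stochastically at most $W_j(p,X)$. Hence Lemma III.3 applies to both.

Induction in (2) gives $\Phi_b(R^b\vee bL)\le S^b$ on the block. By Lemma II.3,
$$\bar S_j\le q_j+D+W_j^+,\qquad\bar S_j\le\max\big(S_j^b,\ q_j-3D+W_j^-\big).\tag{6}$$

*Waiting cost.* Call $j$ good if it is not displaced and $W_j^-\le D$, and bad otherwise. By Lemmas III.3 and III.4, the expected number of bad jobs is at most $(210/\theta+\kappa)N/\sqrt k$. Let
$$I_j^b=[R_j^b,S_j^b)\cap[bL,(b+1)L+2D).$$

For a good job, (6) gives $\bar S_j\le S_j^b\le s_j+D$. Also $R_j^b\le q_j+D$, so $R_j\ge R_j^b$. Its waiting interval $[R_j,\bar S_j)$ is therefore contained in $I_j^b$.

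For any job, at most $W_j^+$ slots of this interval lie at or after $q_j+D$. If there are earlier slots, then $R_j\ge\max(R_j^b,q_j-3D)$. By (6), all but $W_j^-$ of those slots lie in $I_j^b$. Thus
$$\bar S_j-R_j\le\sum_{b\ge0}|I_j^b|+(W_j^++W_j^-)\,\mathbf 1[j\text{ bad}].$$

Each branch has the law of the reference run. On average over $o$, each slot of the day lies in at most $1+2\theta$ of the intervals $[bL,(b+1)L+2D)$. The first term therefore contributes at most $1+2\theta$ times the waiting cost of $\pi$. By Cauchy–Schwarz, the second contributes at most $2\sqrt{\kappa(210/\theta+\kappa)}\,k^{-1/4}N$.

*Idle and overtime cost.* Let $j=j(a)$. Let $G$ be the event that, in both the reference run and branch 0, job $j$ starts before $L$ and no later than $o+D$. On $G$ we have $s_j-D\le o\le S_j^0$. So (6) gives
$$\tilde S_j\le\begin{cases}S_j^0+(W_j^--D)^+&\text{on }G,\\ s_j+3D+6Db_j+(W_j^+-D)^+&\text{otherwise.}\end{cases}$$
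The two runs are exchangeable and $G$ is symmetric in them. Hence $\mathbb E[g_a(S_j^0)\mathbf 1_G]=\mathbb E[g_a(s_j)\mathbf 1_G]$. By (5),
$$\mathbb E[Db_j]\le\theta\,\mathbb EZ_a,\qquad\mathbb E[D\mathbf 1_{G^c}]\le2(\theta+2/k)\,\mathbb EZ_a .$$
Since $g_a$ is nondecreasing and 2-Lipschitz,
$$\mathbb Eg_a(\tilde S_j)\le\mathbb Eg_a(s_j)+24(\theta+1/k)\mathbb EZ_a+2\,\mathbb E(W_j^+-D)^++2\,\mathbb E(W_j^--D)^+ .$$

Finally, $(W-D)^+\le W^2/D$ and $\mathbb E[1/D]\le1/k$. By Lemma III.3, the last two terms summed over agents, together with $\mathbb E\,\Pi(p)$, total at most $(4\Delta+\Lambda)\kappa N/k$. Adding the bounds completes the proof. □

### D. Performance Guarantees

**Theorem 1.** *Suppose that the durations are independent, IFR, and supported in $\{1,\dots,B\}$, and that each job needs at most $\Delta$ agents. For every $\varepsilon>0$, the block algorithm with suitable parameters satisfies (1) for all lists, lead times, and rates in $[0,1]$. Its total running time is $\Gamma(\varepsilon,B,\Delta)$ times a fixed polynomial in the input size, for some function $\Gamma$.*

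*Proof.* Choose $\theta\le\varepsilon/28$ and $k\ge(\kappa'/\theta)^4$. Apply Lemma III.2 to each realization of the block policy in Lemma III.5, and average. Since $n\le N(\pi)$, we obtain $C(\hat\pi)\le(1+2\theta)C(\pi)+28\theta N(\pi)$. □

**Corollary III.6.** *Fix $\mu>0$. In Theorem 1, suppose also that $T_j\ge1$, $\alpha_j\ge\mu$, $\beta_a\ge\mu$, and $\max_x\Pr(X_j=x)\le1-\mu$ for all $j$ and $a$. Then the factor $1+\varepsilon$ is achievable without an additive term, with $\Gamma$ depending also on $\mu$.*

*Proof.* Jobs with no arcs are optimally started at the opening, so remove them. At least $n/(\Delta+1)$ of the remaining $n$ jobs have a predecessor.

Let $i\to j$, and fix the seed and all durations except $X_i$. The runs with $X_i=x$ and $X_i=x'>x$ agree through time $S_i+x-1$. They therefore agree on whether $R_j\le S_i+x$. So $R_j=Y_i$ for at most one value of $X_i$. For every other value, either customer $j$ waits or an agent idles just before $j$.

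Every policy thus has $C(\pi)\ge\mu^2n/(\Delta+1)$. Hence $N(\pi)\le C(\pi)/\mu+\Delta Bn=O(C(\pi))$. Rescale $\varepsilon$. □

**Corollary III.7.** *Theorem 1 also holds in continuous time for independent durations in $[1,B]$ with log-concave survival functions, provided their values on the grid used below are supplied as rationals.*

*Proof.* Use slots of length $\theta/2$, and let $\lceil\cdot\rceil$ round up to this grid. The slotted instance has IFR durations $\lceil X_j\rceil$ and lead times $\lceil T_j\rceil$.

Given a continuous policy $\pi$, set $R_j'=\lceil(1+\theta)R_j\rceil$. Since $X_j\ge1$, induction gives $S_j'\le\lceil(1+\theta)S_j\rceil$ and $Y_j'\le(1+\theta)Y_j$.

We check that $R'$ is a slotted policy. The event $\{R_j'\le t\}$ depends on the run of $\pi$ up to $u=t/(1+\theta)-T_j$. It must be decided at $t'=t-\lceil T_j\rceil\ge(1+\theta)u-\theta/2$. Any job that could have ended by $u$ has $u-S_i\ge1$, so
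$$t'-S_i'\ge(1+\theta)(u-S_i)-\theta\ge u-S_i .$$
If this job is still running at $t'$, then it has not ended by $u$ under $\pi$. Otherwise the scheduler has seen $\lceil X_i\rceil$ and can draw $X_i$, once, from its conditional law. It can thus reconstruct the required history.

This slotted policy has cost at most $(1+\theta)C(\pi)+3\theta N(\pi)$ and expected duty time at most $(1+\theta)N(\pi)$.

Conversely, any slotted policy can be simulated on the true durations, because true jobs start and end no later. The cost increases by at most $\theta/2$ of idle time per list entry, and there are at most $N(\pi)$ entries. Apply Theorem 1 to the slotted instance, with accuracy and $\theta$ equal to small multiples of $\varepsilon$. □

## IV. Scheduling with Other Hazard Rates

When a hazard rate drops, a job that started earlier can be less likely to finish in the next slot. We use this reversal to encode a hard problem.

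**Theorem 2.** *Let $F$ be a distribution on the positive integers, with rational probabilities and largest value $B$, that is not IFR. Fix $T\ge B$. Unless NP = RP, there is no approximation scheme for instances with $\Delta=2$, common lead time $T$, and independent durations that each equal 1 or have law $F$.*

*Proof.* Maximum independent set in cubic graphs is NP-hard to approximate within some constant factor greater than one [1]. We reduce from it. Let $h$ be the hazard rate of $F$. Choose $m\ge1$ with $h(m)<h(m-1)$, and put $\sigma=\Pr(X=B)\in(0,1)$.

*Construction.* A *chain* is a path of unit jobs. A *switch at time $t\ge B-1$* is a unit job with two predecessors. One ends a chain of $t$ jobs. The other has law $F$ and follows a chain of $t+1-B$ jobs. Let $\xi$ indicate that this $F$-job has duration $B$.

Suppose all the preceding jobs have appointment 0 and the switch has appointment $t+x$, where $x\in\{0,1\}$. Then the switch starts at $t+z$, where $z=x\vee\xi$, and its customer waits $\xi(1-x)$.

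For each vertex $v$, create a switch at time $B-1$, with variables $x_v,z_v$. Attach to it a binary tree of unit jobs with four leaves, which end at $B+2+z_v$. Each incident edge will use its own leaf.

Orient the edges arbitrarily and put $\tau=B+2+m$. For each edge $e=(u,v)$, create:

- an $F$-job $A$ that follows a leaf of $u$;
- a switch at time $\tau+T$, with variables $x_e,z_e$ and waiting rate $(1-\sigma)h(m-1)$;
- a unit job $K_1$ that follows this switch and a chain of $T$ jobs attached to $A$;
- a unit job $K_2$ that follows this switch and a chain of $m+T+1$ jobs attached to a leaf of $v$.

All in-degrees and out-degrees are at most two. Pair incoming with outgoing arcs at each job, as far as possible. This splits the arcs into paths, with each job on at most two. These paths are the agents' lists.

One agent ending at each $K_1$ and each $K_2$ has idle rate $\sigma$. The waiting rates of the vertex switches are chosen below. All other rates are zero.

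*Reduction to binary choices.* By Lemma II.1, we may cap the appointment of each switch at $t+1$ and all other appointments at 0, without increasing cost. Raising the appointment of a switch to at least $t$ changes no start time. A policy therefore only chooses the bits $x$. Since $T\ge B$, the vertex bits are chosen before any observation. The edge bits are chosen at time $\tau$, before the $F$-jobs of their switches start.

*The cost of an edge.* Up to terms whose expectation is constant, edge $e$ costs
$$(1-\sigma)h(m-1)\,\xi_e(1-x_e)+\sigma\max(z_e,Y_A-\tau-1)+\sigma\max(z_e,z_v).$$
With $x_e=0$, its expectation given $z_u,z_v$ is a constant plus $\chi z_u+\sigma(1-\sigma)z_v$, for some constant $\chi\ge0$.

Let $\eta$ be the conditional probability at time $\tau$ that $Y_A\le\tau+1$. It equals 1 if $A$ has ended, and $h(m-z_u)$ otherwise. Choosing $x_e=1$ changes the conditional expected cost by
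$$\sigma(1-\sigma)\big[\eta+1-z_v-h(m-1)\big].$$
This is negative exactly when $z_v=1$, $z_u=0$, and $A$ is still running. The optimal choice therefore saves $\rho z_v(1-z_u)$ in expectation, where
$$\rho=\sigma(1-\sigma)\Pr(X>m)\big(h(m-1)-h(m)\big)\in\big(0,\sigma(1-\sigma)\big].$$

*The total cost.* Given the vertex bits, the $z_v$ are independent with means $\sigma+(1-\sigma)x_v$. Put $\rho'=\rho(1-\sigma)^2$. The least expected cost of all edges is a constant plus
$$\sum_v\lambda_vx_v+\rho'\sum_{(u,v)}x_ux_v ,$$
where the $\lambda_v$ are nonnegative, bounded, and computable. Give the switch of $v$ the waiting rate $(\lambda_v+\rho')/\sigma$. The least total cost for given vertex bits is then a constant minus
$$\rho'\Big(\sum_vx_v-\sum_{(u,v)}x_ux_v\Big).\tag{7}$$
Dividing all rates by a constant puts them in $[0,1]$.

From any vertex bits, deleting one endpoint of each edge inside $\{v:x_v=1\}$ gives an independent set at least as large as the bracket in (7). The maximum of the bracket is therefore the independence number $I$. For a cubic graph with vertex set $V$, we have $I\ge|V|/4$.

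The optimal policy just described has $C$ and $N$ of order at most $|V|$. Simulating a policy that satisfies (1) thus yields an independent set of expected size at least $(1-O(\varepsilon))I$. The constant depends only on $F$ and $T$. For small $\varepsilon$, Markov's inequality and repetition give a randomized algorithm that beats the hardness factor, so NP = RP. □

## V. Conclusion

Fix $\Delta\ge2$ and a finite family of bounded, positive integer duration distributions with rational probabilities that includes the constant 1. Unless NP = RP, dynamic appointment scheduling with independent durations from this family has an approximation scheme, in the sense of (1), exactly when every member is IFR. For IFR durations, the nonconvexity found in [4] does not prevent near-optimal scheduling. For other distributions, including bimodal ones, the problem with many agents is hard.

The result is a complexity classification, and we make no claim of practical speed: our bound on $\Gamma$ is doubly exponential in a polynomial of $B\Delta/\varepsilon$. Reducing it is the first open problem. Others are to allow unbounded IFR durations and to let the policy choose the agents and the order of service.
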